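# The Spectral Complexity of Coordinate Gradient Descent for Linearly Constrained Convex Quadratic Optimization and Support Vector Machines Training

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decomposition methods for training support vector machines (SVMs) minimize exactly over $\ell$ of the $n$ variables at a time. We determine how their speed depends on $\ell$ for a strictly convex quadratic objective with bounds, or any separable convex term, and $m$ linear equations. Let the Hessian have eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$, let $m<\ell\le n/4$, and define $\omega$ by $\sum_i\lambda_i/(\lambda_i+\omega)=\ell-m-\frac12$. In the worst case over problems with these eigenvalues, the best choice of working sets needs $\Theta(\omega/\lambda_n)$ iterations to reduce the optimality gap tenfold, with absolute constants. Thus bounds cost only a constant factor, and each equation costs one coordinate. The rate is attained in expectation by a Gauss-Southwell rule with a nondiagonal matrix, through an extension of Rockafellar's conformal realization. We also give an accelerated variant that satisfies the equations to a prescribed tolerance. Up to logarithmic factors, it uses an expected $(n^2+n(r+m)^4)\sqrt{1+\sum_{i>r}\lambda_i/(n\lambda_n)}$ arithmetic operations and one-dimensional proximal steps, for any $r<n$.

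**Key words.** Support vector machine, quadratic program, linear constraints, conformal realization, coordinate gradient descent, effective dimension, linear convergence rate, lower bound

## 1 Introduction

The dual problem of training a support vector machine (SVM) is the quadratic program (QP)

$$\min\ \tfrac12x^TQx-e^Tx\quad\text{s.t.}\quad a^Tx=0,\quad 0\le x\le Ce,\tag{1}$$

where $a\in\{-1,1\}^n$, $e$ is the vector of ones, and $Q\succeq0$ is large and dense. It is usually solved by a decomposition method [11, 20]. Each iteration minimizes over a *working set* of at most $\ell$ variables and reads the corresponding columns of $Q$.

Tseng and Yun [25] extended this approach to $m$ linear equations with their coordinate gradient descent (CGD) method. They compute a direction from a diagonal model of the Hessian, split it into sparse sign-compatible pieces by conformal realization [22], and use the support of the best piece as the working set. They prove linear convergence. They also ask whether a nondiagonal model can be used, and whether larger working sets accelerate convergence when $Q$ has low-rank structure. Behind both questions lies a basic one: how much does a larger working set gain?

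In this paper we answer this question in terms of the eigenvalues of $Q$, for the problem

$$\min\ F(x)\stackrel{\rm def}{=}\tfrac12x^TQx+c^Tx+\sum_{i=1}^nP_i(x_i)\quad\text{s.t.}\quad Ax=b.\tag{2}$$

Here $Q\succeq0$, $A\in\Re^{m\times n}$ with $0\le m\le n$, and each $P_i$ is proper, closed and convex. We assume that a solution $x^*$ exists and write $\Delta(x)=F(x)-F(x^*)$. Let $\lambda_1\ge\cdots\ge\lambda_n=\mu$ be the eigenvalues of $Q$, and define

$$\mathrm{df}(\lambda)=\sum_{i=1}^n\frac{\lambda_i}{\lambda_i+\lambda},\qquad \omega_j=\inf\{\lambda>0\mid \mathrm{df}(\lambda)\le j-\tfrac12\},\qquad T_r=\sum_{i>r}\lambda_i .$$

The function df is the *effective dimension* of $Q$. Since $\mathrm{df}(\lambda)\le r+T_r/\lambda$,

$$\omega_j\le \frac{T_r}{j-r-\frac12},\qquad 0\le r<j.\tag{3}$$

For $\mu>0$ we prove three results.

- If $m<\ell\le n/4$, a Gauss-Southwell rule with a nondiagonal model multiplies the expected gap by at most $1-\mu/(40\omega_{\ell-m})$ at each iteration; see Theorem 4.1 and Proposition 5.1. No error bound constant or condition number of $A$ enters.
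- For every spectrum and every such $m$ and $\ell$, there is an instance on which exact minimization over any sequence of working sets needs more than $\omega_{\ell-m}/(216\mu)$ iterations to reduce the gap tenfold; see Theorem 4.2.
- If the $P_i$ are simple and a small residual in $Ax=b$ is allowed, then (2) can be solved in an expected $(n^2+n(r+m)^4)\sqrt{1+T_r/(n\mu)}$ operations, up to logarithmic factors; see Theorem 6.1.

By (3), working sets of size $m+r+1$ already remove the $r$ largest eigenvalues from the rate. Under spectral decay the gain can be superlinear in $\ell$. For example, if $\lambda_i\le\mu+n/i^2$ and $j=\ell-m$, then $O(n/j+n/(\mu j^2))$ iterations give each digit of accuracy.

Rates of this kind were known for unconstrained problems and linear systems [6, 16, 23]. To our knowledge, they are new in the presence of bounds, even for $m=0$; see Subsection 5.3 for a comparison. We also obtain upper bounds for singular $Q$, which apply to (1) with any finite $C$.

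In our notation, $\mathcal N=\{1,\dots,n\}$, $\|d\|_H^2=d^THd$, $e_i$ is the $i$th unit vector, and $t\circ d$ is the componentwise product. If $t\in[0,1]^n$, then $t\circ d$ is conformal to $d$. A component of $t$ is *fractional* if it lies in $(0,1)$. A point is *feasible* if $Ax=b$ and $F(x)<\infty$. Operation counts refer to exact real arithmetic, with square roots and random draws allowed.

## 2 A Coordinate Gradient Descent Method

At a feasible $x$, let $g=Qx+c$ and

$$\phi_i(s)=g_is+P_i(x_i+s)-P_i(x_i),\qquad \phi(d)=\sum_i\phi_i(d_i).$$

Then $F(x+d)-F(x)=\phi(d)+\frac12\|d\|_Q^2$. By convexity,

$$\phi_i(ts)\le t\,\phi_i(s),\qquad 0\le t\le1.\tag{4}$$

Following [24, 25], for $H\succeq0$ and $\mathcal J\subseteq\mathcal N$ we define

$$q_H(x;\mathcal J)=\min\{\phi(d)+\tfrac12\|d\|_H^2\mid Ad=0,\ \mathrm{supp}(d)\subseteq\mathcal J\},$$

and denote a minimizer by $d_H(x;\mathcal J)$. One exists if $H\succ0$ or $\mathrm{dom}F$ is bounded.

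**CGD method:** Choose a feasible $x^0$. For $k=0,1,\dots$:

1. Choose $\mathcal J^k\subseteq\mathcal N$ with $|\mathcal J^k|\le\ell$.
2. Set $x^{k+1}=x^k+d_Q(x^k;\mathcal J^k)$.

Our working set rule has parameters $\lambda>0$ and $0<\theta\le1$. We call them *admissible* if

$$\mathrm{df}(\lambda)+\lfloor2\theta n\rfloor\le\ell-m-\tfrac12.\tag{5}$$

Write $Q=Z^TZ+R$, where $Z^TZ$ is the spectral part of $Q$ belonging to the eigenvalues greater than $\lambda$. Then $Z$ can be taken to have at most $2\,\mathrm{df}(\lambda)$ rows, and

$$0\preceq R\preceq\lambda I,\qquad \mathrm{tr}R\le2\lambda\,\mathrm{df}(\lambda).\tag{6}$$

We require the random set $\mathcal J^k$ to satisfy, conditionally on the past,

$$\mathbb E\,q_Q(x^k;\mathcal J^k)\le\theta\,q_D(x^k;\mathcal N),\qquad D=\theta(Z^TZ+19\lambda I).\tag{7}$$

This is a Gauss-Southwell-$q$ rule with a nondiagonal $D$. Proposition 5.1 shows that it can be met with $|\mathcal J^k|\le\ell$ whenever the parameters are admissible.

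## 3 Technical Preliminaries

In this section we give two ways of making a direction sparse while keeping it conformal. The first lemma is the main step of the paper. The error it incurs depends on $\lambda$, however large the leading eigenvalues of $Q$ may be.

**Lemma 3.1** *Fix $\lambda>0$, an integer $j$ with $\mathrm{df}(\lambda)\le j-\frac12$, and $d\ne0$. There is a $w\in\Re^n$ with $w\ge e/n$ and $e^Tw\le2$ that has the following property. Let $z\in\Re^n$ and*

$$\psi(t)=z^Tt+\tfrac12\|t\circ d\|_Q^2 .$$

*For any $t^0\in[0,1]^n$ with $A(t^0\circ d)=0$, there is a $t\in[0,1]^n$ with $A(t\circ d)=0$ and*

$$|\mathrm{supp}(t)|\le m+j+\lfloor n\,w^Tt^0\rfloor,\qquad \psi(t)\le\psi(t^0)+2\lambda(w^Tt^0)^2\|d\|^2.\tag{8}$$

*Given $w$, it can be found in $O((m+|\mathrm{supp}(t^0)|)^4)$ operations.*

**Proof.** Let $H=2\lambda(Q+2\lambda I)^{-1}$. Then $0\preceq H\preceq I$ and $\mathrm{tr}(I-H)=\mathrm{df}(2\lambda)$. The number $s=j-\frac12-\mathrm{df}(2\lambda)$ is positive, and

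$$\mathrm{tr}(QH^2)=4\lambda\sum_i\frac{\lambda_i\lambda}{(\lambda_i+2\lambda)^2}\le4\lambda\big(\mathrm{df}(\lambda)-\mathrm{df}(2\lambda)\big)\le4\lambda s.$$

Define

$$Su=Q^{1/2}(u\circ d),\qquad \beta_i=\|HSe_i\|,\qquad B=2\sqrt{\lambda s}\,\|d\|,\qquad w_i=\frac1n+\frac{\beta_i}B .$$

By the Cauchy-Schwarz inequality, $\sum_i\beta_i\le\|d\|\sqrt{\mathrm{tr}(QH^2)}\le B$. Hence $e^Tw\le2$.

Start with $t=t^0$. Let $U$ be the space of vectors $u$ that are supported on the fractional components of $t$ and satisfy $A(u\circ d)=0$ and $w^Tu=0$. Let $\sigma=\dim U$, and suppose that $\sigma\ge j$. We claim that $t$ can be moved within $(t+U)\cap[0,1]^n$ so that a fractional component reaches $0$ or $1$, while $\psi$ increases by at most

$$\frac12\left(\frac{B\,w^Tt^0}{\sigma-\mathrm{df}(2\lambda)}\right)^2.\tag{9}$$

If $Su=0$ for some nonzero $u\in U$, then $\psi$ is affine along $u$. We move along $u$ or $-u$ without increasing it. Otherwise $\psi$ has a unique minimizer on $t+U$, and we move toward it. If a component reaches $0$ or $1$ on the way, the claim holds. It remains to treat the case where $t$ is this minimizer, so that

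$$\psi(t+u)=\psi(t)+\tfrac12\|Su\|^2\qquad\forall u\in U.\tag{10}$$

Choose a basis $u^1,\dots,u^\sigma$ of $U$ whose images under $S$ are orthonormal. Let

$$\rho_i=\Big(\sum_a(u^a_i)^2\Big)^{1/2}=\max\{u_i\mid u\in U,\ \|Su\|\le1\}.$$

Orthonormality and $I-H\succeq0$ give

$$\sigma-\mathrm{df}(2\lambda)\le\sum_a(Su^a)^TH(Su^a)=\sum_i(HSe_i)^T\Big(\sum_au_i^aSu^a\Big)\le\sum_i\beta_i\rho_i .$$

On the other hand, $\sum_i\beta_it_i\le B\,w^Tt=B\,w^Tt^0$, and $\rho_i=0$ unless $t_i$ is fractional. Hence some fractional component satisfies

$$\frac{\rho_i}{t_i}\ge\frac{\sigma-\mathrm{df}(2\lambda)}{B\,w^Tt^0}.$$

There is a $u\in U$ with $u_i=-t_i$ and $\|Su\|=t_i/\rho_i$. Move from $t$ toward $t+u$ until a fractional component first reaches $0$ or $1$. By (10), this proves the claim.

Repeat such moves until $\sigma<j$. Each move lowers $\sigma$, so each value of $\sigma$ occurs at most once. Since $y^{-2}\le(y-\frac12)^{-1}-(y+\frac12)^{-1}$ for $y>\frac12$, the sum of (9) over all $\sigma\ge j$ is at most

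$$\frac{B^2(w^Tt^0)^2}{2s}=2\lambda(w^Tt^0)^2\|d\|^2 .$$

At termination, at most $(j-1)+(m+1)$ components are fractional, and at most $e^Tt\le n\,w^Tt^0$ components equal $1$. This proves (8). There are at most $|\mathrm{supp}(t^0)|$ moves, and each requires only linear algebra on that support. ∎

The next lemma gives a larger support, but it reads only small principal submatrices. It is a simple case of Bansal's rounding method [1], which uses directions introduced by Bansal and Garg [2]. We give a direct proof.

**Lemma 3.2** *Let $G\succeq0$, $\pi\in[0,1]^n$, and $M\in\Re^{p\times n}$ with $p\ge1$. There is a random $\xi\in[0,1]^n$ with fewer than $2p$ fractional components such that $M\xi=M\pi$, $\mathbb E\xi=\pi$, and*

$$\mathbb E\,\xi^TG\xi\le\pi^TG\pi+2\sum_iG_{ii}\pi_i(1-\pi_i).\tag{11}$$

*It is generated in at most $|\mathrm{supp}(\pi)|$ steps. Each step reads a principal submatrix of $G$ of order $2p$ and uses $O(p^3)$ operations.*

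**Proof.** Start with $\xi=\pi$. While possible, choose a set $\mathcal S$ of $2p$ fractional components.

Scale the nonzero diagonal entries of $G_{\mathcal{SS}}$ to $1$. The resulting matrix has trace at most $2p$, so fewer than $p$ of its eigenvalues exceed $2$. Hence the form $u^TGu-2\sum_iG_{ii}u_i^2$ is not positive definite on any $p$-dimensional subspace of $\Re^{\mathcal S}$. The null space of $M_{\mathcal S}$ has dimension at least $p$. Symmetric elimination therefore finds a nonzero $u$ in it on which the form is nonpositive. The function

$$\Phi(\xi)=\xi^TG\xi+2\sum_iG_{ii}\xi_i(1-\xi_i)$$

is concave along $u$.

Replace $\xi$ by one of the endpoints of $(\xi+\Re u)\cap[0,1]^n$, with probabilities that preserve its mean. This removes a fractional component and does not increase $\mathbb E\Phi$. At termination, $\mathbb E\,\xi^TG\xi\le\mathbb E\Phi(\xi)\le\Phi(\pi)$. ∎

The last lemma will be used for the lower bound.

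**Lemma 3.3** *Let $\alpha_1\ge\cdots\ge\alpha_N>0$ and $\nu>0$ satisfy $\sum_i\alpha_i/(\alpha_i+\nu)\ge j$. There is a unit vector $v\in\Re^N$ such that $Q_0=(I-vv^T)\,\mathrm{diag}(\alpha)\,(I-vv^T)$ satisfies*

$$\|d\|_{Q_0}^2\ge\nu(v^Td)^2\qquad\text{whenever }|\mathrm{supp}(d)|\le j.$$

**Proof.** Let $v_i^2=\alpha_i/(V(\alpha_i+\nu)^2)$, with $V$ chosen so that $\|v\|=1$. By scaling we may assume $v^Td=1$. Then $z=d-v$ is orthogonal to $v$, so

$$\|d\|_{Q_0}^2=\sum_i(\alpha_iz_i^2-2\nu v_iz_i).$$

If $d_i=0$, the $i$th term equals $v_i^2(\alpha_i+2\nu)$. Otherwise it is at least $-\nu^2v_i^2/\alpha_i=v_i^2(\alpha_i+2\nu)-1/V$. Thus the sum is at least

$$\nu+\frac1V\Big(\sum_i\frac{\alpha_i}{\alpha_i+\nu}-j\Big)\ge\nu.\qquad∎$$

## 4 Convergence Rate Analysis

We first bound the rate of the CGD method under the rule (7).

**Theorem 4.1** *Let $\{x^k\}$ be generated by the CGD method with working sets satisfying (7).*

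**(a)** *Suppose $\mu>0$ and $m<\ell\le n/4$, and let $\omega=\omega_{\ell-m}$. Then $\lambda=2\omega$ and $\theta=\mu/(40\omega)$ are admissible, and with these parameters*

$$\mathbb E\Delta(x^k)\le\Big(1-\frac{\mu}{40\,\omega}\Big)^k\Delta(x^0).$$

**(b)** *Suppose $\mathrm{dom}F$ has diameter at most $\rho>0$, with $Q$ possibly singular. For any admissible $\lambda,\theta$ and any $\epsilon>0$, we have $\mathbb E\Delta(x^k)\le\epsilon$ whenever*

$$k\ge\max\Big\{\frac1\theta,\frac{20\lambda\rho^2}{\epsilon}\Big\}\ln\frac{2\Delta(x^0)}\epsilon .$$

*For $m<\ell\le n$, one may take $\theta=(\ell-m)/(4n)$ and any positive $\lambda\ge\omega_{\lceil(\ell-m)/2\rceil}$.*

**Proof.** (a) We have $\mathrm{df}(\omega)=\ell-m-\frac12<n/4$. Hence at least $n/2$ eigenvalues lie in $[\mu,\omega]$. In particular, $\mu\le\omega$, and

$$\mathrm{df}(\omega)-\mathrm{df}(2\omega)=\sum_i\frac{\lambda_i\omega}{(\lambda_i+\omega)(\lambda_i+2\omega)}\ge\frac n2\cdot\frac{\mu}{6\omega}\ge2\theta n .$$

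This proves (5). Also $D\preceq\theta(1+38\omega/\mu)Q\preceq Q$. Therefore $q_D(x;\mathcal N)\le q_Q(x;\mathcal N)=-\Delta(x)$ at every feasible $x$. Since $\Delta(x^{k+1})=\Delta(x^k)+q_Q(x^k;\mathcal J^k)$, the result follows from (7).

(b) For $d^*=x^*-x$ we have

$$\phi(d^*)=-\Delta(x)-\tfrac12\|d^*\|_Q^2.\tag{12}$$

Use $\alpha d^*$, with $0<\alpha\le1$, as a trial point in the definition of $q_D$. By (4), (12) and $Z^TZ\preceq Q$,

$$q_D(x;\mathcal N)\le-\alpha\Delta(x)+10\alpha^2\theta\lambda\rho^2 .$$

Now (7) and induction give $\mathbb E\Delta(x^k)\le(1-\alpha\theta)^k\Delta(x^0)+10\alpha\theta\lambda\rho^2$. Take $\alpha=\min\{1,\epsilon/(20\theta\lambda\rho^2)\}$. The last assertion follows from $\lfloor2\theta n\rfloor=\lfloor(\ell-m)/2\rfloor$. ∎

For (1) we may take $\rho^2=nC^2$ in (b). The next theorem shows that the iteration count in (a) for a tenfold reduction is optimal up to an absolute constant. It covers every choice of working sets, including choices made with knowledge of $x^*$.

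**Theorem 4.2** *Let $\lambda_1\ge\cdots\ge\lambda_n=\mu>0$ and $m<\ell\le n/4$. There are an instance of (2) with these eigenvalues, $m$ equations and all $P_i=0$, and a feasible nonoptimal $x^0$, such that every sequence generated by the CGD method satisfies*

$$\Delta(x^k)\ge\tfrac18\Delta(x^0)\qquad\text{for all }k\le\frac{\omega_{\ell-m}}{216\,\mu}.$$

**Proof.** Let $j=\ell-m$, $n'=n-m$, $\omega=\omega_j$, and $p_i(\nu)=\lambda_i/(\lambda_i+\nu)$. Note that

$$p_i(\nu)\le\tfrac14\iff\lambda_i\le\nu/3\iff p_i(\nu/3)\ge2p_i(\nu).\tag{13}$$

We first find data for Lemma 3.3 with $N\le n'$, $\alpha_i=\lambda_i$ for $i<N$, and $\nu\ge\omega/27$.

Since $n-2m\ge4j$, we have $p_i(\omega)\le\frac14$ for $i>n-2m$. By (13), replacing $\omega$ with $\omega/3$ increases the terms with $n-2m<i\le n'$ by a total of at least $\sum_{i>n'}p_i(\omega)$. Hence there is a $\nu_0\ge\omega/3$ with $\sum_{i\le n'}p_i(\nu_0)=j-\frac12$. There are two cases.

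Case (i) $\sum_{i\le n'}p_i(\nu_0/3)\ge j$: Take $\alpha=(\lambda_1,\dots,\lambda_{n'})$ and $\nu=\nu_0/3$.

Case (ii) $\sum_{i\le n'}\big(p_i(\nu_0/3)-p_i(\nu_0)\big)<\frac12$: Since $\sum_{i=j}^{n'}p_i(\nu_0)\ge\frac12$, (13) forces $\lambda_j>\nu_0/3$. For $i\le j$, the number $y_i=\nu_0/\lambda_i$ is then less than $3$, and

$$p_i(\nu_0/3)-p_i(\nu_0)=\frac{2y_i/3}{(1+y_i/3)(1+y_i)}\ge\frac{y_i}{12}.$$

Thus $\sum_{i\le j}y_i<6$. Take $\alpha=(\lambda_1,\dots,\lambda_j,\lambda_j)$ and $\nu=\nu_0/9$. Then $\sum_i\nu/\alpha_i<1$, so $\sum_i\alpha_i/(\alpha_i+\nu)>j$.

Let $v$ and $Q_0$ be given by Lemma 3.3, padded with zeros to dimension $n'$. We have $Q_0v=0$. By interlacing, the $i$th largest eigenvalue of $Q_0$ on $v^\perp$ is at most $\lambda_i$. Raising eigenvalues gives a matrix $Q'\succeq Q_0$ with $Q'v=\mu v$ and eigenvalues $\lambda_1,\dots,\lambda_{n'-1}$ on $v^\perp$. Let $Q$ be the direct sum of $Q'$ and a diagonal matrix holding the remaining $m$ eigenvalues.

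Write $x=(x',x'')\in\Re^{n'}\times\Re^m$. For $\eta>0$, let $x^*=(v,\eta e)$ and consider

$$\min\ \tfrac12\|x-x^*\|_Q^2\quad\text{s.t.}\quad x''=\eta(v^Tx')e,$$

with $x^0=0$. Choose $\eta$ so small that $\Delta(x^0)\le\mu$.

Let $d=(d',d'')$ be a step of the method. If $v^Td'\ne0$, all $m$ components of $d''$ are nonzero, so $|\mathrm{supp}(d')|\le j$. Hence every step satisfies $\|d\|_Q^2\ge\nu(v^Td')^2$.

Exact minimization lowers the objective by $\frac12\|d\|_Q^2$, so the sum of $\|d\|_Q^2$ over all steps is at most $2\mu$. By the Cauchy-Schwarz inequality, the iterate $x$ reached after $k\le\nu/(8\mu)$ steps satisfies

$$|v^Tx'|\le\sqrt{2\mu k/\nu}\le\tfrac12 .$$

Therefore $\Delta(x)\ge\frac\mu2(1-v^Tx')^2\ge\mu/8\ge\Delta(x^0)/8$. Since $\nu\ge\omega/27$, the theorem follows. ∎

## 5 Working Set Selection

In this section we first construct working sets satisfying (7). We then give a second construction, with larger working sets and a lower cost per coordinate, and compare both with earlier work.

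### 5.1 Working sets satisfying (7)

**Proposition 5.1** *Let $\lambda,\theta$ be admissible, $\ell\le n$, and $x$ feasible. There is a random $\mathcal J$ with $|\mathcal J|\le\ell$ and $\mathbb E\,q_Q(x;\mathcal J)\le\theta q_D(x;\mathcal N)$. After a one-time preprocessing based on a spectral decomposition of $Q$, it can be generated from $d_D(x;\mathcal N)$ in $O(n\ell^3)$ operations and $O(n)$ evaluations of the $P_i$.*

**Proof.** Let $d=d_D(x;\mathcal N)$. If $d=0$, any $\mathcal J$ will do. Otherwise take $w$ and $\psi$ from Lemma 3.1, with $j=\ell-m-\lfloor2\theta n\rfloor$ and $z_i=\phi_i(d_i)$. Set

$$\pi_i=\min\{1,\theta+R_{ii}/\lambda\},\qquad v_i=\theta d_i/\pi_i .$$

Apply Lemma 3.2 with $G=\mathrm{diag}(v)R\,\mathrm{diag}(v)$, choosing $M$ so as to preserve

$$A(\xi\circ v),\qquad Z(\xi\circ v),\qquad e^T\xi,\qquad \sum_iw_i\xi_i/\pi_i .$$

Let $t^0_i=\theta\xi_i/\pi_i$. Since $\pi_i\ge\theta$, we have $t^0\in[0,1]^n$. Moreover,

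$$\mathbb Et^0=\theta e,\qquad A(t^0\circ d)=0,\qquad Z(t^0\circ d)=\theta Zd,\qquad w^Tt^0\le2\theta .$$

Since $R_{ii}(1-\pi_i)/\pi_i\le\lambda$, (6) and (11) give $\mathbb E\|t^0\circ d\|_R^2\le3\lambda\theta^2\|d\|^2$.

Obtain $t$ from Lemma 3.1 and let $\mathcal J=\mathrm{supp}(t)$. Then $|\mathcal J|\le\ell$. By (4), $q_Q(x;\mathcal J)\le\psi(t)$. By (8),

$$\mathbb E\psi(t)\le\theta\phi(d)+\frac{\theta^2}2\big(\|Zd\|^2+3\lambda\|d\|^2\big)+8\lambda\theta^2\|d\|^2=\theta\,q_D(x;\mathcal N).$$

By (5) and (6), $M$ has $O(\ell)$ rows and $e^T\pi=O(\ell)$. Hence $|\mathrm{supp}(t^0)|=O(\ell)$, and the two lemmas give the operation count. The preprocessing computes $Z$, $R$, and the diagonal of the matrix $QH^2$ in Lemma 3.1. ∎

With $Zd$ as a new variable, computing $d_D(x;\mathcal N)$ is a separable problem with fewer than $2\ell$ linear equations. If the $P_i$ represent bounds, it can be solved in $O(n)$ operations for each fixed $\ell$ [15]. So for fixed $\ell$ an iteration on (1) takes $O(n)$ operations, as it does in [25].

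### 5.2 Working sets at a lower cost per coordinate

Here and in Section 6, we assume that evaluating $P_i$, and minimizing $P_i$ plus a strictly convex quadratic, each take $O(1)$ operations. In this subsection we also make the following assumption, which Section 6 arranges by regularization.

**Assumption 1** *We have $m=0$ and $Q=Z^TZ+R$, where $Z$ is a given matrix with $p\ge1$ rows, $R\succeq\tau I$, and $\mathrm{tr}R\le2n\tau$ for a given $\tau>0$. The matrix $R$ is stored as an explicit matrix minus the Gram matrix of a matrix with at most $p$ rows.*

Let $\kappa=\mathrm{tr}Q/\tau\ge n$. In this subsection, $\tilde O$ hides powers of $\log(2p\kappa)$. Set

$$h=\min\{n,p^2\},\qquad\theta=h/n,\qquad\pi_i=\min\{1,\theta R_{ii}/\tau\},\qquad\gamma_i=\pi_i\tau/\theta,$$

and $\mathcal H=\{i\mid\pi_i=1\}$. Then $\pi_i\ge\theta$, $e^T\pi\le2h$, and $\gamma_i\ge\tau$. For $i\notin\mathcal H$ we have $\gamma_i=R_{ii}$.

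Fix a feasible $x$ with $\Delta=\Delta(x)>0$, and let $\delta=\theta\Delta/100$. We replace the low-rank term by a multiplier $y\in\Re^p$ and define

$$\chi_i(s)=\phi_i(s)+(Z^Ty)_is+\gamma_is^2,\qquad L_y(v)=\sum_i\chi_i(v_i)+\tfrac12\|v\|_R^2 .$$

**Lemma 5.1** *Under Assumption 1, for any $y$ one can find in $\tilde O(np+h^{3/2}(h+p))$ operations a set $\mathcal J\supseteq\mathcal H$ with $|\mathcal J|\le4h$, and a $v$ supported on $\mathcal J$ with $L_y(v)\le0$, such that with probability at least $\frac12$,*

$$L_y(v)-\tfrac12\|y\|^2\le-\delta/2.\tag{14}$$

**Proof.** Let $Y(\mathcal J)=-\min\{L_y(v)\mid\mathrm{supp}(v)\subseteq\mathcal J\}$. Start with $\mathcal J=\mathcal H$ and make $2h$ independent draws. Each draw adds $i$ to $\mathcal J$ with probability $\pi_i/(2h)$, and adds nothing with the remaining probability.

Consider the subproblem on the resulting set in the norm $(\sum_i\gamma_iv_i^2)^{1/2}$. Its minimizer has squared norm at most $Y(\mathcal J)$, by strong convexity. The gradient of $\frac12\|v\|_R^2$ has Lipschitz constant at most $\sum_{i\in\mathcal J}R_{ii}/\gamma_i\le4h$. Hence $k$ accelerated proximal gradient steps from $0$ have error at most $8hY(\mathcal J)/(k+1)^2$ [4]. So $\lceil4\sqrt h\rceil$ steps give $L_y(v)\le-Y(\mathcal J)/2$.

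We return the best of this vector, the zero vector, and the minimizers of $L_y$ along single coordinates $i\notin\mathcal H$. In the last case the returned set is $\mathcal H\cup\{i\}$. The operation count follows.

Inequality (14) holds surely if $\frac12\|y\|^2\ge\delta$, or $Y(\mathcal H)\ge\delta$, or $Y(\{i\})\ge\delta$ for some $i\notin\mathcal H$. Assume that none of these holds. We show that the draws reach $Y(\mathcal J)\ge\delta$ with probability at least $\frac12$.

First we bound the jumps of $Y$. Let $\mathcal J\supseteq\mathcal H$ and $i\notin\mathcal J$, and let $v=u+se_i$ be the minimizer on $\mathcal J\cup\{i\}$, with $u_i=0$. We have $\|u\|_R^2\le2\|v\|_R^2+2\gamma_is^2$ and $\chi_i(s/3)\le\frac13\chi_i(s)-\frac29\gamma_is^2$. Together with convexity, these give $L_y(u/3)+L_y(se_i/3)\le\frac13L_y(v)$. Thus

$$Y(\mathcal J\cup\{i\})\le3Y(\mathcal J)+3Y(\{i\}).\tag{15}$$

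Next we bound the drift. Suppose $\mathcal J\supseteq\mathcal H$ and $Y=Y(\mathcal J)<\delta$, and let $v$ be the minimizer on $\mathcal J$. With $d^*=x^*-x$, define

$$s_i=\frac{\theta d_i^*}{6\pi_i},\qquad a_i=\chi_i(s_i)+(Rv)_is_i+\tfrac12\gamma_is_i^2 .$$

For $i\notin\mathcal J$, the trial point $v+s_ie_i$ shows that $Y(\mathcal J\cup\{i\})-Y\ge-a_i$.

For $i\in\mathcal J$, the component $v_i$ minimizes $\chi_i(s)+(Rv)_is$. Call the minimum $-\beta_i$. Then $\beta_i\ge0$, $a_i\ge-\beta_i$, and $\sum_{i\in\mathcal J}\beta_i=Y-\frac12\|v\|_R^2$. Hence $\|v\|_R^2\le2Y$ and

$$\sum_i\pi_i\big(Y(\mathcal J\cup\{i\})-Y\big)\ge-\sum_i\pi_ia_i-Y.\tag{16}$$

By (4), $R\succeq\tau I$, (12), and Young's inequality,

$$\begin{aligned}\sum_i\pi_ia_i&\le\frac\theta6\Big(\phi(d^*)+y^TZd^*+v^TRd^*+\tfrac14\|d^*\|_R^2\Big)\\&\le\frac\theta6\Big(-\Delta+\tfrac12\|y\|^2+\|v\|_R^2\Big)\le\frac\theta6(-\Delta+3\delta).\end{aligned}$$

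The right-hand side of (16) is therefore at least $15\delta$. So, while $Y<\delta$, each draw increases $Y$ by at least $15\delta/(2h)$ in expectation.

Stop the process when $Y$ first reaches $\delta$. By (15), the stopped value is at most $6\delta$. Its expectation is at least $15\delta$ times the probability that $\delta$ is never reached. This probability is thus at most $2/5$. ∎

We now combine such vectors for several multipliers and make the combination sparse again.

**Proposition 5.2** *Under Assumption 1, given $x$ and $g$, one can compute in $\tilde O(h(n+p^4))$ operations a random $d$ with $|\mathrm{supp}(d)|\le4h+2p+2$, and the new gradient $g+Qd$, such that $F(x+d)\le F(x)$ and*

$$\mathbb E\Delta(x+d)\le\Big(1-\frac h{1600\,n}\Big)\Delta(x).$$

**Proof.** Compute $\hat\Delta=-\min_v\{\phi(v)+\frac\tau2\|v\|^2\}$ in $O(n)$ operations. We have $\tau I\preceq Q\preceq\kappa\tau I$. By (4), for every $v$,

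$$-\Delta\le F(x+v/\kappa)-F(x)\le\frac1\kappa\Big(\phi(v)+\frac\tau2\|v\|^2\Big).$$

It follows that

$$\Delta\le\hat\Delta\le\kappa\Delta.\tag{17}$$

If $L_y(v)\le0$, then $\tau\|v\|^2\le\hat\Delta+\|y\|\,\|Zv\|$. Since $\|Zv\|^2\le\kappa\tau\|v\|^2$, this gives

$$\|Zv\|\le\sqrt{\kappa\hat\Delta}+\kappa\|y\|.\tag{18}$$

We use Vaidya's cutting plane method [26]. Given a cube of half-width $\rho$ in $\Re^p$ and $\eta>0$, it generates $K=O(p\log(p\rho/\eta))$ points of the cube, using $\tilde O(p^3)$ operations for each. After each point it receives a halfspace whose boundary passes through that point. At the end, the intersection of the cube and the halfspaces contains no ball of radius $\eta$.

Run this method on the cube $\|y\|_\infty\le\sqrt{\hat\Delta}$. At its $a$th point $y^a$, apply Lemma 5.1 independently $\lceil\log_2(2K)\rceil$ times, and keep the best output $(\mathcal J_a,v^a)$. Define the concave function

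$$\Lambda_a(y)=L_0(v^a)+y^TZv^a-\tfrac12\|y\|^2 ,$$

and return the halfspace $\nabla\Lambda_a(y^a)^T(y-y^a)\ge0$. Stop early if this gradient vanishes. Also put $v^0=0$, $\mathcal J_0=\mathcal H$ and $\Lambda_0(y)=-\frac12\|y\|^2$.

With probability at least $\frac12$, we have $\Lambda_a(y^a)\le-\delta/2$ for all $a\ge1$. We claim that in this event

$$\max_y\min_a\Lambda_a(y)\le-\delta/4.\tag{19}$$

This is clear after an early stop. Otherwise suppose that $\Lambda_a(\bar y)>-\delta/4$ for all $a$. The case $a=0$ gives $\|\bar y\|^2<\delta/2$. Take $\eta=\sqrt{\hat\Delta}/(2p\kappa)^{c_0}$ with a sufficiently large absolute constant $c_0$. By (17) and (18), the ball of radius $\eta$ around $\bar y$ lies in the cube, and every $\Lambda_a$ is at least $-\delta/2$ on it. By concavity, this ball lies in all the returned halfspaces. This contradiction proves (19), with $K=\tilde O(p)$.

By the minimax theorem, the left-hand side of (19) is the minimum over the unit simplex of

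$$\Psi(\alpha)=\sum_a\alpha_aL_0(v^a)+\tfrac12\Big\|\sum_a\alpha_aZv^a\Big\|^2 .$$

We have $-\hat\Delta\le L_0(v^a)\le\|y^a\|\,\|Zv^a\|$. By (18), the range of $\Psi$ is thus at most $(2p\kappa)^{O(1)}\hat\Delta$. The ellipsoid method minimizes $\Psi$ to within $\theta\hat\Delta/(800\kappa)\le\delta/8$ in $\tilde O(p^4)$ operations. If the resulting value is positive, put all weight on $a=0$. Then $\Psi(\alpha)\le0$ always, and $\mathbb E\Psi(\alpha)\le-\delta/16$.

Define

$$\bar\pi_i=\sum_{a:\,i\in\mathcal J_a}\alpha_a,\qquad z_i=\frac1{\bar\pi_i}\sum_a\alpha_av_i^a,$$

with $z_i=0$ if $\bar\pi_i=0$. Apply Lemma 3.2 to $\bar\pi$ and $G=\mathrm{diag}(z)R\,\mathrm{diag}(z)$, preserving $Z(\xi\circ z)$ and $e^T\xi$. Let $d=\xi\circ z$. Since $e^T\bar\pi\le4h$, the support bound holds.

We have $\bar\pi_i=1$ on $\mathcal H$, so $R_{ii}(1-\bar\pi_i)\le\gamma_i$ for every $i$. By (4) and (11),

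$$\mathbb E_\xi F(x+d)-F(x)\le\sum_i\bar\pi_i\big(\phi_i(z_i)+\gamma_iz_i^2\big)+\tfrac12\Big\|\sum_a\alpha_av^a\Big\|_Q^2\le\Psi(\alpha).$$

The last step is Jensen's inequality, applied to each $z_i$ and to $\|\cdot\|_R^2$. Replace $d$ by $0$ if it increases $F$. The expected decrease is then at least $\delta/16=h\Delta/(1600n)$.

The calls to Lemma 5.1 cost $\tilde O(np^2+ph^{3/2}(h+p))$. Since $|\mathrm{supp}(\bar\pi)|=\tilde O(ph)$, Lemma 3.2 costs $\tilde O(hp^4)$. The gradient update costs $O(n(h+p))$. Each of these is $\tilde O(h(n+p^4))$. ∎

### 5.3 Comparison with existing working sets

For problems with both bounds and equations, the analyses of Tseng and Yun [24, 25], List and Simon [13], Beck [3], Necoara and Patrascu [17], and Ramesh et al. [21] measure curvature by coordinate, block or global Lipschitz constants. These constants can grow without bound with $\lambda_1$, even when the rest of the spectrum is fixed. The same is true for accelerated proximal coordinate descent [9]. Necoara and Takáč [18] use curvature matrices under linear equations, but without bounds.

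For unconstrained problems, Rodomanov and Kropotov [23] showed that volume sampling removes the leading eigenvalues from the rate. Mutný, Dereziński and Krause [16] obtained the factor $1-\mu/(\mu+\lambda)$ with determinantal blocks of expected size $\mathrm{df}(\lambda)$. These are the results closest to Theorem 4.1. Their proofs average inverses of principal submatrices, which no longer describe the step once bounds are present. A sampled block may consist entirely of variables that cannot move. Theorem 4.1 recovers a rate of the same form under constraints by choosing the block adaptively.

For linear systems, operation counts governed by the tail of the spectrum are due to Dereziński and coauthors [6, 7, 8]. They allow more outlying eigenvalues than Theorem 6.1 below. Lok and Rebrova [14] combine a pivoted Cholesky factor with coordinate descent for such systems.

Lemma 3.1 is related to Maurey's approximate Carathéodory theorem [19], and its moves toward affine minimizers are the minor cycles of Wolfe [27]. Preserving leading spectral components in a Carathéodory reduction was used for kernel quadrature by Hayakawa, Oberhauser and Lyons [10].

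## 6 Operation Count and the SVM QP

We now use Proposition 5.2 as the inner solver of an accelerated proximal point method. No spectral decomposition is needed. We rely on two published results.

- *Randomly pivoted Cholesky* [5]. Let $T_r>0$. After $p\ge r+r\ln(\mathrm{tr}Q/T_r)$ steps and $O(np^2)$ operations, this method returns $Z_0$ with at most $p$ rows such that $R_0=Q-Z_0^TZ_0\succeq0$ and $\mathbb E\,\mathrm{tr}R_0\le2T_r$.
- *Catalyst with relative errors* [12]. Let $\bar F$ be closed and $\mu$-strongly convex, $\tau>0$, and $\zeta=\sqrt{\mu/(\mu+\tau)}$. Each iteration forms an extrapolated point $z$ and approximately minimizes $G=\bar F+\frac\tau2\|\cdot-z\|^2$. Suppose that every returned $x$ satisfies
$$G(x)-\min G\le\frac{\zeta\tau}4\|x-z\|^2.\tag{20}$$
Then the gap after $k$ iterations is at most $2(1-\zeta/2)^k$ times the initial gap.

**Theorem 6.1** *Suppose that the $P_i$ are as in Subsection 5.2. Let $Q$, a number $\mu>0$ with $Q\succeq\mu I$, a feasible $x^0$, an integer $0\le r<n$, and $0<\epsilon\le1$ be given. Let $B=-\min_v\{\phi(v)+\frac\mu2\|v\|^2\}$, with $\phi$ taken at $x^0$. A randomized algorithm returns $x$ with*

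$$F(x)\le F(x^*)+\epsilon,\qquad\|Ax-b\|\le\epsilon$$

*in an expected*

$$\tilde O\left(\big(n^2+n(r+m)^4\big)\sqrt{1+\frac{T_r}{n\mu}}\right)$$

*operations. Here $\tilde O$ hides powers of $\log\big(2+(\mathrm{tr}Q+\|A\|^2)/\mu+B+1/\epsilon\big)$.*

**Proof.** Since $Q\succeq\mu I$, we have $F(x^0)-\inf_{\Re^n}F\le B$. Let

$$\bar F(x)=F(x)+\frac M2\|Ax-b\|^2,\qquad M=\frac{2(B+\epsilon)}{\epsilon^2}.$$

If $\bar F(x)\le\min\bar F+\epsilon$, then $F(x)\le F(x^*)+\epsilon$ and $\frac M2\|Ax-b\|^2\le B+\epsilon$. So it suffices to find such an $x$. The initial gap of $\bar F$ is at most $B$.

Run $\lceil r+r\ln(\mathrm{tr}Q/\mu)\rceil$ steps of randomly pivoted Cholesky, stopping if the residual vanishes. This is enough because $T_r\ge\mu$. Let $\tau=\max\{\mu,\mathrm{tr}R_0/n\}$ and apply Catalyst to $\bar F$. Each subproblem $G$ satisfies Assumption 1 with

$$Z=\begin{bmatrix}Z_0\\ \sqrt M A\end{bmatrix},\qquad R=R_0+\tau I,\qquad p=\tilde O(r+m+1).$$

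If $Z$ is empty, we add a zero row. Let $\kappa$ be the corresponding constant of Subsection 5.2, and let $z^+$ minimize $G$.

One proximal gradient step from $z$, with stepsize $1/(\kappa\tau)$, gives a point whose gap is at most $\frac{\kappa\tau}2\|z-z^+\|^2$ [4]. From this point, repeat Proposition 5.2 until $\hat\Delta$ is at most $\zeta/(8\kappa^2)$ times its initial value. By (17), the final $x$ satisfies

$$G(x)-G(z^+)\le\frac{\zeta\tau}{16}\|z-z^+\|^2 .$$

Strong convexity gives $\|x-z^+\|^2\le\frac18\|z-z^+\|^2$. Hence $\|z-z^+\|\le2\|x-z\|$, and (20) holds.

By (17), the stopping test is met once the gap is at most $\zeta/(8\kappa^3)$ times its initial value. Proposition 5.2 and Markov's inequality show that this takes an expected $\tilde O(n/h)$ repetitions. Each outer iteration therefore costs an expected $\tilde O(n^2+np^4)$ operations, including its initial gradient evaluations.

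There are $\tilde O(\sqrt{\tau/\mu})$ outer iterations. By Jensen's inequality, $\mathbb E\sqrt{\tau/\mu}\le\sqrt{1+2T_r/(n\mu)}$. ∎

In particular, if $r+m\le n^{1/4}$ and $T_r=O(n\mu)$, the problem is solved to high accuracy in a number of operations nearly linear in the size of $Q$. The $r$ largest eigenvalues enter only through logarithms.

**Corollary 6.1** *Let $Q\succeq0$, $0<C<\infty$, $0\le r<n$ and $0<\epsilon\le1$. A feasible point of (1) with objective value within $\epsilon$ of the minimum can be found in an expected*

$$\tilde O\Big((n^2+nr^4)\sqrt{1+C^2T_r/\epsilon}\Big)$$

*operations. Here $\tilde O$ hides powers of $\log(2+n+C+1/C+\mathrm{tr}Q+1/\epsilon)$.*

**Proof.** Add $\frac\mu2\|x\|^2$ to the objective, with $\mu=\epsilon/(nC^2)$. This changes it by at most $\epsilon/2$ on the box, and increases $T_r$ by at most $n\mu$.

The partial derivatives of the original objective are bounded on the box by $W=1+nC\,\mathrm{tr}Q$. Apply Theorem 6.1 with $x^0=0$ and tolerance $\epsilon/(4W)$. Then scale down the variables of the class with the larger sum until $a^Tx=0$. This moves $x$ by at most $\epsilon/(4W)$ in the 1-norm, and so changes the objective by at most $\epsilon/4$. ∎

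## 7 Conclusions and Extensions

For positive definite $Q$ and $m<\ell\le n/4$, the worst-case number of exact block minimizations needed for a tenfold reduction of the gap is $\Theta(\omega_{\ell-m}/\mu)$, for every spectrum. A nondiagonal Gauss-Southwell rule attains this bound. For convex quadratic objectives, this answers the questions of [25] on larger working sets and on nondiagonal models, the model here being a low-rank matrix plus a multiple of the identity.

The results have several limits. The lower bound concerns the worst problem with a given spectrum, so a particular kernel may admit a faster rate. It also does not cover methods with extrapolation, such as that of Section 6. The rule with the sharp working set size uses a spectral decomposition of $Q$, whereas the algorithm of Theorem 6.1 avoids it by using larger working sets. We have not tested either method numerically.

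Two questions seem especially natural. Can the term $n(r+m)^4$ in Theorem 6.1 be reduced to the cost known for linear systems? Can that operation count be achieved with iterates that satisfy $Ax=b$ exactly?

## References

[1] Bansal, N., On a generalization of iterated and randomized rounding, Proc. 51st ACM Symposium on Theory of Computing, 2019.

[2] Bansal, N. and Garg, S., Algorithmic discrepancy beyond partial coloring, Proc. 49th ACM Symposium on Theory of Computing, 2017.

[3] Beck, A., The 2-coordinate descent method for solving double-sided simplex constrained minimization problems, J. Optim. Theory Appl., 162 (2014), 892-919.

[4] Beck, A. and Teboulle, M., A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., 2 (2009), 183-202.

[5] Chen, Y., Epperly, E. N., Tropp, J. A., and Webber, R. J., Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations, Comm. Pure Appl. Math., 78 (2025).

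[6] Dereziński, M., LeJeune, D., Needell, D., and Rebrova, E., Fine-grained analysis and faster algorithms for iteratively solving linear systems, J. Mach. Learn. Res., 26 (2025).

[7] Dereziński, M. and Sidford, A., Approaching optimality for solving dense linear systems with low-rank structure, preprint, 2025.

[8] Dereziński, M. and Yang, J., Solving dense linear systems faster than via preconditioning, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[9] Fercoq, O. and Richtárik, P., Accelerated, parallel, and proximal coordinate descent, SIAM J. Optim., 25 (2015), 1997-2023.

[10] Hayakawa, S., Oberhauser, H., and Lyons, T., Positively weighted kernel quadrature via subsampling, Advances in Neural Information Processing Systems 35, 2022.

[11] Joachims, T., Making large-scale SVM learning practical, in Advances in Kernel Methods, MIT Press, 1999, 169-184.

[12] Lin, H., Mairal, J., and Harchaoui, Z., Catalyst acceleration for first-order convex optimization: from theory to practice, J. Mach. Learn. Res., 18 (2018).

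[13] List, N. and Simon, H. U., General polynomial time decomposition algorithms, J. Mach. Learn. Res., 8 (2007), 303-321.

[14] Lok, J. and Rebrova, E., Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations, arXiv:2506.09394, 2025.

[15] Megiddo, N. and Tamir, A., Linear time algorithms for some separable quadratic programming problems, Oper. Res. Lett., 13 (1993), 203-211.

[16] Mutný, M., Dereziński, M., and Krause, A., Convergence analysis of block coordinate algorithms with determinantal sampling, Proc. AISTATS, 2020.

[17] Necoara, I. and Patrascu, A., A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints, Comput. Optim. Appl., 57 (2014), 307-337.

[18] Necoara, I. and Takáč, M., Randomized sketch descent methods for non-separable linearly constrained optimization, arXiv:1808.02530, 2018.

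[19] Pisier, G., Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980-81.

[20] Platt, J., Fast training of support vector machines using sequential minimal optimization, in Advances in Kernel Methods, MIT Press, 1999, 185-208.

[21] Ramesh, A. V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J. W., and She, J., Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm, arXiv:2307.01169, 2023.

[22] Rockafellar, R. T., The elementary vectors of a subspace of $R^N$, in Combinatorial Mathematics and its Applications, Univ. North Carolina Press, 1969, 104-127.

[23] Rodomanov, A. and Kropotov, D., A randomized coordinate descent method with volume sampling, SIAM J. Optim., 30 (2020), 1878-1904.

[24] Tseng, P. and Yun, S., Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, J. Optim. Theory Appl., 140 (2009), 513-535.

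[25] Tseng, P. and Yun, S., A coordinate gradient descent method for linearly constrained smooth optimization and support vector machines training, Comput. Optim. Appl., 47 (2010), 179-206.

[26] Vaidya, P. M., A new algorithm for minimizing convex functions over convex sets, Math. Program., 73 (1996), 291-341.

[27] Wolfe, P., Finding the nearest point in a polytope, Math. Program., 11 (1976), 128-149.
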